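# LEVELS NEAR ZERO ENERGY FOR NONCRITICAL POLYNOMIALS IN REAL OR COMPLEX GINIBRE MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $p$ be a nonzero polynomial, without adjoints, in independent real or complex Ginibre matrices of size $N$. We exclude finitely many critical values of the variance. Then either the least singular value of $p$ tends to a positive constant, or there is an integer $\ell\ge1$ such that the smallest singular values, multiplied by $N^{(\ell+1)/2}$, converge jointly in law to positive finite limits. The limits are described by an explicit random operator built from hard-edge Bessel processes and infinite Gaussian matrices. For an irreducible polynomial without a gap the limit is a single Bessel process. Its Dyson index is 2 for complex matrices, and 1, 2 or 4 for real ones. Under the same restriction we treat generically invertible matrices of polynomials, and the largest singular values of rational functions.

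## 1. Introduction

The levels of a chiral Hamiltonian $\begin{pmatrix}0&C^*\\ C&0\end{pmatrix}$ are plus and minus the singular values of $C$. Let $C$ be an $n\times n$ matrix of independent real, complex or quaternion Gaussians of mean square one, so that the Dyson index is $\beta=1,2,4$. Its smallest singular values, multiplied by $\sqrt n$, converge jointly in law to a sequence $0<\mu_1<\mu_2<\cdots$ [2]. We call it the *Bessel process* of index $\beta$. For $\beta=2$ one has $\mathbb P(\mu_1>t)=e^{-t^2}$, and the density of points is

$$2\mu\,[J_0^2(2\mu)+J_1^2(2\mu)].\tag{1.1}$$

Brézin, Hikami and Zee [1] found the same oscillating function, up to scale, when $C$ consists of Gaussian blocks on the links of a ring or a lattice. They asked how far it is independent of the model. Here we let the blocks be arbitrary polynomials in a family of Gaussian matrices. Blocks may be repeated, correlated, multiplied together, or shifted by deterministic hopping terms.

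For one matrix, the Bessel limit is known for invariant non-Gaussian weights [3] and for independent entries [4]. The least singular value has also been analysed for invariant sums [5] and shifted matrices [6]. Products of independent matrices have a different limit [7]. For general polynomials, Cook, Guionnet and Husson [8] (degree two), Han [9], and Collins, Kitagawa, Miyagawa, Yuan and Zhong [10] proved least-singular-value bounds of the form $N^{-C}$ in their work on Brown measures. These bounds give neither the true order nor a limit law.

For centered independent blocks, Krüger and Renfrew [11] found the singularity of the limiting density at zero and conjectured the order of the lowest level. Ebke and Krüger [12] studied the microscopic density at such a singularity. Kargin [13] found the singularity for pencils in two semicircular variables.

Let $\mathbb F=\mathbb R$ or $\mathbb C$. Let $X=(X_1,\dots,X_d)$ be independent $N\times N$ matrices with independent centered Gaussian entries in $\mathbb F$, of variance $1/N$ and circular in the complex case. All coefficients below lie in $\mathbb F$ and do not depend on $N$.

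A *pencil* is a square matrix $L=A_0+\sum_{i=1}^dA_ix_i$, evaluated as $L(X)=A_0\otimes I+\sum A_i\otimes X_i$. It is *full* if it is invertible at some tuple of matrices. Two pencils are *equivalent* if they differ by constant invertible factors on both sides. An $m\times m$ pencil is *irreducible* if no equivalent pencil has a zero $a\times b$ submatrix with $a,b\ge1$ and $a+b\ge m$. By repeated splitting, a full pencil is equivalent to a block triangular one with irreducible diagonal blocks. We call these its *blocks*.

If $A_0$ is invertible, put $B_i=-A_0^{-1}A_i$ and

$$R(L)=\lim_{n\to\infty}\Big(\sum_{|J|=n}\|B^J\|^2\Big)^{1/n},\tag{1.2}$$

where $B^J$ is the product along the word $J$. Otherwise put $R(L)=\infty$. We call $L$ *gapped*, *critical* or *gapless* according as $R<1$, $R=1$ or $R>1$. Changing the variance to $\sigma^2/N$ multiplies $R$ by $\sigma^2$. So a given pencil has a critical block for only finitely many $\sigma$.

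Every matrix of noncommutative rational functions can be written $Q\mathbf L^{-1}P$, with $\mathbf L$ a full pencil and $P,Q$ constant [16].

**Theorem 1.** *Let $r=Q\mathbf L^{-1}P$, where $\mathbf L$ is full and has no critical block. There is an integer $\ell\ge0$, at most the number of gapless blocks, with the following property.*

*If $\ell=0$, the operator norm of $r(X)$ converges in probability to a finite constant.*

*If $\ell\ge1$, then for every $k$ the $k$ largest singular values of $N^{-(\ell+1)/2}r(X)$ converge jointly in law to those of the random operator $\mathcal T$ in (6.2). Almost surely $\mathcal T$ is Hilbert–Schmidt and has infinite rank.*

The integer $\ell$ is the least number such that $r$ is a sum of products each containing at most $\ell$ inverses of gapless blocks; see Section 5.3. The operator $\mathcal T$ is a finite combination of words $D\Gamma D\cdots\Gamma D$ with $\ell$ factors $D$. Each equivalence class of gapless blocks has its own diagonal operator $D$, formed from the reciprocals of an independent Bessel process. The $\Gamma$'s are infinite Gaussian matrices.

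Now let $p$ be a square matrix of polynomials that is invertible at some tuple. Every nonzero scalar polynomial qualifies. It has a *linearization* $\mathbf L=E(p\oplus I)E'$, where $E,E'$ have polynomial entries and polynomial inverses, and $p^{-1}$ is a corner of $\mathbf L^{-1}$ [16]. Let $s_1\le s_2\le\cdots$ be the singular values of $p(X)$.

**Corollary 2.** *Suppose that the linearization has no critical block.*

*(a) If every block is gapped, $s_1$ converges in probability to a positive constant. Otherwise there is $\ell\ge1$ such that the variables $N^{(\ell+1)/2}s_j$ converge jointly in law to the reciprocals of the singular values of $\mathcal T$.*

*(b) Suppose that exactly one block is gapless. This holds for every irreducible scalar polynomial that has a gapless block. Then $(Ns_j)_j$ converges in law to a constant multiple of a Bessel process. If $\mathbb F=\mathbb C$, the index is 2. If $\mathbb F=\mathbb R$, the index is the dimension $\beta\in\{1,2,4\}$ of the endomorphism algebra of that block, and each point is repeated $\beta$ times.*

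We compute $r(X)b$, for a Gaussian vector $b$, by solving one linear equation at a time. After each step we reveal the matrices only on the vectors found so far. For matrix multiplications this is the conditioning method of Bolthausen and of Bayati and Montanari [14]. An inversion leaves a determinant in the conditional law, as in the Kac–Rice formula. The main point of the proof is that this determinant need not be evaluated. It has bounded degree in the variables of each step, so it cannot displace a saddle point. After an explicit factor is removed, it is asymptotically constant near that saddle point.

Section 2 studies the saddle point, using a variant of the scaling arguments of King and Gurvits [15]. Sections 3 and 4 treat one inversion. Section 5 gives a normal form for rational functions, and Section 6 proves the two results above. Examples follow in Section 7.

We write $\kappa=\dim_{\mathbb R}\mathbb F$. A *standard* Gaussian vector has density proportional to $e^{-\kappa\|g\|^2/2}$. The norm $\|\cdot\|$ is Euclidean or Hilbert–Schmidt. The symbols $O_P$ and $o_P$ refer to boundedness and convergence in probability. A family of vectors is *asymptotically orthonormal* if every fixed finite subfamily has Gram matrix $I+o_P(1)$.

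## 2. Irreducible blocks

### 2.1 Two elementary facts

For a subspace $W\subset\mathbb F^m$ write $AW=\sum_{i\ge0}A_iW$. Irreducibility means that $A\mathbb F^m=\mathbb F^m$ and that $\dim AW>\dim W$ for $0\ne W\ne\mathbb F^m$.

A vector $\psi\in\mathbb F^m\otimes\mathbb F^N$ has $m$ *components* in $\mathbb F^N$. We regard it as an $m\times N$ matrix, so that $(A\otimes X)\psi=A\psi X^T$.

First, an irreducible $L(X)$ is almost surely invertible for $N\ge m^2$. Suppose $L(X)\psi=0$, where $\psi$ has column space $W$ of dimension $j\ge1$. Then $A_0W\subset\sum_{i\ge1}A_iW$, and the equation imposes $N\dim AW$ independent conditions on $X$. The pairs $([\psi],X)$ therefore have dimension at most
$$j(m-j)+jN-1+dN^2-N\min(j+1,m)<dN^2 .$$

Second, we have Schur's lemma. A *homomorphism* from $L$ to $L'$ is a constant matrix $c$ such that $L'c=c'L$ for a constant $c'$. Then $A\ker c\subset\ker c'$ and $A'\operatorname{ran}c\subset\operatorname{ran}c'$. If both pencils are irreducible, these inclusions force $c$ and $c'$ to be both zero or both invertible.

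The endomorphisms of an irreducible $L$ thus form a division algebra $\mathbb D\cong\mathbb R,\mathbb C$ or $\mathbb H$, equal to $\mathbb C$ when $\mathbb F=\mathbb C$. Put
$$\beta=\dim_{\mathbb R}\mathbb D,\qquad \delta=\dim_{\mathbb F}\mathbb D=\beta/\kappa .$$

### 2.2 The saddle point

Let $\Phi(\rho)=\sum_{i\ge1}A_i\rho A_i^*$ and $\Phi^*(\rho)=\sum_{i\ge1}A_i^*\rho A_i$. We call $L$ *balanced* if

$$\Phi(I)=I,\qquad U:=I-A_0A_0^*>0,\qquad \Phi^*(U)=I-A_0^*A_0 .\tag{2.1}$$

On positive definite pairs with $\sigma\ge\Phi(\rho)$ define

$$S(\sigma,\rho)=\log\det\sigma-\log\det\rho+\operatorname{Tr}\sigma^{-1}A_0\rho A_0^* .\tag{2.2}$$

This function is invariant under a common rescaling of $\sigma$ and $\rho$.

**Lemma 3.** *A gapless irreducible pencil is equivalent to a balanced one.*

*Proof.* Let $p_a$ and $q_a$ be the eigenvalues of $\sigma^{-1/2}$ and $\rho^{1/2}$, in decreasing order. Put $A_i'=\sigma^{-1/2}A_i\rho^{1/2}$. Then $\sum_{i\ge1}\|A_i'\|^2\le m$ and
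$$S=\|A_0'\|^2-2\sum_a\log(p_aq_{m+1-a}).$$
By irreducibility and compactness, the compression of the tuple $(A_i)_{i\ge0}$ to nonzero subspaces of dimensions $a,b$ with $a+b\ge m$ has norm bounded below. Hence $p_aq_b\le C(1+\|A_0'\|)$ for such $a,b$.

On a sublevel set of $S$ it follows that $A_0'$ is bounded, and that each $p_aq_{m+1-a}$ is bounded above and below. Together with $p_aq_{m-a}\le C$, this bounds $p_a/p_{a+1}$. Sublevel sets are therefore compact up to rescaling, and a minimum exists.

Pass to the equivalent pencil for which the minimum is at $(I,I)$. Write $\sigma=\Phi(\rho)+\Delta$ with $\Delta\ge0$. Varying $\Delta$ gives $U\ge0$ and $\operatorname{Tr}U(I-\Phi(I))=0$. Varying $\rho$ gives $\Phi^*(U)=I-A_0^*A_0$.

For $W=\ker(I-A_0^*A_0)$ we now have $AW\subset\ker U$, and $\dim\ker U=\dim W$. So $W=0$ or $W=\mathbb F^m$. In the second case $A_0$ is unitary and $\Phi(I)\le I$, which gives $R\le1$. Thus $W=0$, and (2.1) follows. ∎

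**Lemma 4.** *Let $L$ be balanced and irreducible, and put $S_*=S(I,I)$.*

*(a) For $\rho=I+s$ and $\sigma=\Phi(\rho)+\Delta$, with $s$ and $\Delta\ge0$ small,*
$$S-S_*=\operatorname{Tr}U\Delta+\tfrac12\mathcal Q(s)+O\big(\|s\|^3+\|\Delta\|(\|s\|+\|\Delta\|)\big).\tag{2.3}$$
*Here $\mathcal Q$ is a nonnegative quadratic form that vanishes only on scalars.*

*(b) The minimum of $S$ is attained only at the pairs $(aI,aI)$. For some $c,C>0$,*
$$S-S_*\ge c\min_{a\in\mathbb R}\big(\|\log\sigma-a\|+\|\log\rho-a\|\big)-C.\tag{2.4}$$

*Proof.* Taylor expansion and (2.1) give (2.3), with
$$\mathcal Q(s)=\|\Phi(s)A_0-A_0s\|^2+\sum_{i\ge1}\|U^{1/2}(\Phi(s)A_i-A_is)\|^2 .$$
If $\mathcal Q(s)=0$, the self-adjoint matrix $s$ is an endomorphism. Subtracting an eigenvalue and applying Schur's lemma shows that it is scalar.

For (b), normalize $\det\rho=1$. By (a), $S>S_*$ on a small punctured ball $0<\|\log\sigma\|+\|\log\rho\|\le\varepsilon$. By compactness, $S\ge S_*+c$ on its boundary. For $0\le u\le1$, operator concavity and monotonicity give $\Phi(\rho^u)\le\Phi(\rho)^u\le\sigma^u$. In eigenbases of $\sigma$ and $\rho$, the function $u\mapsto S(\sigma^u,\rho^u)$ is a linear function plus a positive combination of exponentials. It is therefore convex, and both assertions follow. ∎

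### 2.3 Symmetries and a decomposition

Let $L$ be balanced and irreducible, and let $L\epsilon=\epsilon'L$ with $\epsilon\ne0$. Taking determinants at an invertible $L(X)$ gives $|\det\epsilon|=|\det\epsilon'|$. Hence $(\epsilon'\epsilon'^*,\epsilon\epsilon^*)$ minimizes $S$. By Lemma 4, both $\epsilon$ and $\epsilon'$ are $|\epsilon|$ times an isometry, where $|\epsilon|$ is the modulus in $\mathbb D$. We write $\epsilon$ for both actions. The domain and range of $L(X)$ become left $\mathbb D$-Hilbert spaces, and $L(X)$ is $\mathbb D$-linear.

The matrix $(A_1\cdots A_d)$ has orthonormal rows. Complete it to a unitary matrix by $(d-1)m$ rows $(C_1\cdots C_d)$. Put $e=\sum C_ix_i$ and $a_i=-A_i^*A_0$. Then

$$x_iI=a_i+C_i^*e+A_i^*L,\qquad \sum_ia_i^*a_i\le I.\tag{2.5}$$

For another pencil $L'$ and a constant matrix $c$, this gives

$$L'c=c_0+c_1e+c'L,\qquad c_0=A_0'c+\sum_{i\ge1}A_i'ca_i,\qquad c_1=\sum_{i\ge1}A_i'cC_i^*,\tag{2.6}$$

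with $c'$ constant. The equations $c_0=c_1=0$ hold exactly when $c$ is a homomorphism.

From now on we fix one balanced representative of each class of gapless blocks that occurs. Gapped pencils are written $1-\Lambda$, with $\Lambda=\sum B_ix_i$.

## 3. Conditioning on a few vectors

We use three published facts.

1. The operator norm of a fixed matrix polynomial in $X$ converges in probability to its norm in free circular variables [17].
2. In free circular variables, $\sum_{|J|=n}f_Jx^J$ has norm at most $(n+1)(\sum|f_J|^2)^{1/2}$ [18].
3. On polynomials of bounded degree in Gaussian variables, all $L^p$ norms with $1\le p<\infty$ are equivalent, uniformly in the number of variables [19].

By the first two, for a gapped pencil there is $n_0$ with $\|\Lambda(X)^{n_0}\|_{\rm op}\le1/2$ with probability tending to one. Hence, with probability tending to one,

$$\|\Lambda(X)^n\|_{\rm op}\le Ce^{-cn}\quad\text{for all }n.\tag{3.1}$$

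A *state* $(\mathcal F,\mathcal V,M)$ consists of a $\sigma$-field $\mathcal F$, a subspace $\mathcal V\subset\mathbb F^N$ of bounded dimension, and a fixed direct sum $M$ of gapped pencils and balanced irreducible pencils. We call $\mathcal F$-measurable objects *known*. We require that $\mathcal V$ and $X|_{\mathcal V}$ be known, and that the conditional law of $X|_{\mathcal V^\perp}$ be proportional to

$$|\det M(X)|^\kappa\,\mathsf g(dX).\tag{3.2}$$

Here $\mathsf g$ is the original Gaussian law on $\mathcal V^\perp$. Initially $\mathcal V=0$ and $M$ is empty.

A state remains a state if we adjoin independent randomness, or reveal $X$ on a larger known subspace of bounded dimension.

We may also *solve an equation*. Let $w$ be a known vector plus independent Gaussian noise, with conditional density $\pi$. Put $\psi=L(X)^{-1}w$. The conditional law of $(\psi,X)$ is proportional to

$$|\det M(X)\det L(X)|^\kappa\,\pi(L(X)\psi)\,d\psi\,\mathsf g(dX).\tag{3.3}$$

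Reveal $\psi$, adjoin its components to $\mathcal V$, and reveal $X$ on them. The factor $\pi$ is then known. We obtain a state with $M\oplus L$ in place of $M$.

The noise serves only to make densities exist, and no estimate will depend on its size. For fixed $N$, the results of finitely many solves are continuous as the noise tends to zero. We choose it so small that they change by $o_P(1/N)$.

On the restriction of $X$ to a subspace of bounded dimension, $\det M(X)$ depends as a polynomial of bounded degree. Fact 3 and the inequalities of Minkowski and Cauchy–Schwarz give the following principle.

> **(T)** If a Gaussian law is weighted by a mixture of functions $|P|^\kappa$, with $P$ of bounded degree, then an event of Gaussian probability $\varepsilon$ has weighted probability at most $C\sqrt\varepsilon$.

**Lemma 5.** *In any state, let $\mathcal V'\supset\mathcal V+\sum X_i\mathcal V$ be known and of bounded dimension. Let $(n_a)$ be a known orthonormal basis of $\mathcal V'\ominus\mathcal V$. Then the vectors $X^Jn_a$, over all words $J$, are asymptotically orthonormal and asymptotically orthogonal to $\mathcal V$.*

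*Proof.* By (T), the vectors $X_in_a$ are asymptotically orthonormal and asymptotically orthogonal to $\mathcal V'$. Reveal them and repeat with the pair $\mathcal V'\subset\mathcal V'+\sum X_i\mathcal V'$. Since $\|X_i\|_{\rm op}=O_P(1)$, the errors remain $o_P(1)$ over any fixed number of steps. ∎

## 4. Inversion of one gapless block

Fix a state and a balanced irreducible $L$ that occurs $n\ge0$ times in $M$. Put $Y=L(X)$. We solve $Y\psi=w$, and we first adjoin the noisy vector $w$ to $\mathcal F$. Let $\mathcal V'$ be a known subspace of bounded dimension containing $\mathcal V$, all $X_i\mathcal V$, and the components of $w$.

Write $\mathcal V^m=\mathbb F^m\otimes\mathcal V$, and let projections act on each component. Define

$$\mathcal K=Y\mathcal V^m,\qquad \|v\|_*^2=\|v\|^2-\|A_0^*P_{\mathcal V^\perp}v\|^2 .\tag{4.1}$$

This norm is equivalent to the usual one. Both it and $\mathcal K$ are invariant under the units of $\mathbb D$. Almost surely $w=w_{\mathcal K}+\lambda\hat w$, where $w_{\mathcal K}\in\mathcal K$, $\lambda>0$, and $\hat w$ is a $*$-unit vector that is $*$-orthogonal to $\mathcal K$.

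Let $\xi$ be a positive multiple of $P_{\mathcal V^\perp}\psi$. We choose $\log\|\xi\|$ independently and uniformly, subject to $m\le\|\xi\|^2\le m+N^{-1/2}$. Then

$$Y\xi=v:=t\hat w+z,\qquad t>0,\quad z\in\mathcal K.\tag{4.2}$$

**Proposition 6.**

*(i) The quantities $\sqrt Nt$, $(\sqrt Nt)^{-1}$ and $\sqrt Nz$ are $O_P(1)$. The components of $\xi$ and of $\eta=e(X)\xi$ are together asymptotically orthonormal, and asymptotically orthogonal to $\mathcal V'$.*

*(ii) Given $\mathcal F$, the law of $(\chi,Z)=\sqrt N(t,z)$ is within $o_P(1)$ in total variation of the law on $(0,\infty)\times\mathcal K$ with density proportional to*
$$\chi^{\beta(n+1)-1}\exp\Big(-\frac\kappa2\big(\chi^2+\|Z\|_*^2\big)\Big).\tag{4.3}$$

The proof occupies the rest of this section.

### 4.1 An exact representation

For almost every $\psi$, the matrix $\sigma=\Phi(\xi\xi^*)$ is positive definite. Under $\mathsf g$, with $\xi$ fixed, the vector $Y\xi$ then has density
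$$p_\xi(v)\propto(\det\sigma)^{-\kappa N/2}\exp\Big(-\frac{\kappa N}2\|\sigma^{-1/2}(v-A_0\xi)\|^2\Big).$$
We can therefore disintegrate (3.3) with respect to $w$.

We have $P_{\mathcal V^\perp}\psi=\lambda\xi/t$ and $YP_{\mathcal V}\psi=w_{\mathcal K}-\lambda z/t$. Thus
$$d\psi\;d\log\|\xi\|\ \propto\ t^{-\kappa mN}\,d\xi\,dz\,dt/t .$$
The density of $Y\psi$ at $w$ is proportional to $t^{\kappa mN}p_\xi(v)$. So the conditional law of $(t,z,\xi,X)$, on the allowed shell of $\|\xi\|$, is proportional to

$$|\det M(X)\det Y|^\kappa\;p_\xi(v)\;\frac{dt}t\,dz\,d\xi\;\mathsf g(dX\mid Y\xi=v).\tag{4.4}$$

Write $\xi=\zeta+\tau O$. Here the components of $\zeta$ lie in $\mathcal V'\ominus\mathcal V$, the matrix $\tau$ is positive definite, and $O$ has orthonormal rows orthogonal to $\mathcal V'$. The Wishart change of variables gives
$$d\xi\propto(\det\tau^2)^{\kappa(N-\dim\mathcal V'-m+1)/2-1}\,d(\tau^2)\,d\zeta\,dO .$$
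The variable $\theta=(t,z,\zeta,\tau)$ has bounded dimension.

We realize the conditioned Gaussian in (4.4) from an unconditioned copy $X^0$, equal to $X$ on $\mathcal V$:

$$X_i(\theta)^T=(X_i^0)^T+\xi^*A_i^*\sigma^{-1}\big(v-L(X^0)\xi\big).\tag{4.5}$$

The correction has bounded rank and vanishes on $\mathcal V$. For a sufficiently large fixed integer $K$,

$$P(\theta)=(\det\sigma)^K\,t^{-\delta(n+1)}\,\det M(X(\theta))\,\det L(X(\theta))\tag{4.6}$$

is a polynomial of bounded degree in the real coordinates of $\theta$. Its coefficients depend on $(O,X^0)$.

To justify the division by $t$, note that $L(X(\theta))$ is affine in $t$. At $t=0$ it annihilates $\mathbb D(\xi-\psi_0)$, where $\psi_0\in\mathcal V^m$ and $Y\psi_0=z$. This space has dimension $\delta$ over $\mathbb F$. Hence each of the $n+1$ copies of $\det L$ is divisible by $t^\delta$.

Given $(\mathcal F,O,X^0)$, the density of $\theta$ on the shell is thus proportional to $q_N|P|^\kappa$, where

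$$q_N(\theta)=t^{\beta(n+1)-1}\,a(\zeta,\tau)\,e^{-\kappa N\mathcal I/2},\qquad \mathcal I=S(\sigma,\tau^2)-S_*+\|\sigma^{-1/2}(v-A_0\zeta)\|^2 .\tag{4.7}$$

Here $\sigma=\Phi(\tau^2+\zeta\zeta^*)$. The positive continuous function $a$ does not depend on $N$. It is a polynomial times fixed powers of $\det\tau$ and $\det\sigma$.

### 4.2 The large $N$ limit

On the shell, $\operatorname{Tr}\sigma$ is bounded above and below, because $\Phi^*(U)>0$. By (2.4),
$$\|\log\sigma\|+\|\log\tau\|+\|v\|^2\le C(1+\mathcal I).$$
So sublevel sets of $\mathcal I$ are relatively compact, with $\tau$ bounded away from singular matrices. The prefactor in (4.7) is at most $Ce^{C\mathcal I}$.

By Lemma 4, the only zero of $\mathcal I$ with $\|\xi\|^2=m$ is $\theta_*=(0,0,0,I)$. For $\tau=I+s$, the quadratic part of $\mathcal I$ there is

$$2\mathcal Q(s)+\operatorname{Tr}\Phi^*(U)\zeta\zeta^*+\|v-A_0\zeta\|^2=2\mathcal Q(s)+\|\zeta-A_0^*P_{\mathcal V^\perp}v\|^2+\|v\|_*^2 .\tag{4.8}$$

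Its only null direction is scalar $s$, and the shell confines that direction.

Put $\vartheta=\sqrt N(\theta-\theta_*)$. By Laplace's method, the normalized density $q_N$ in this variable converges in $L^1$, with any polynomial weight. The limit is proportional to $t^{\beta(n+1)-1}$ times the Gaussian weight of (4.8), on the slab $0\le2\operatorname{Tr}s\le1$. The convergence is uniform in $(\mathcal K,\hat w)$, whose position relative to $\mathcal V\subset\mathcal V'$ ranges over a compact set.

Normalize $P$ to have coefficient norm one as a polynomial in $\vartheta$. By compactness, $\int q_N|P|^\kappa\ge c$ for large $N$, uniformly in $P$. The true density is therefore at most $C(1+\|\vartheta\|)^Cq_N$. This proves the bounds on $t$ and $z$, and gives $\zeta\to0$ and $\tau\to I$.

Under $\mathsf g(\cdot\mid Y\xi=v)$, with $\xi\xi^*=I+o(1)$, the vector $\eta$ is Gaussian. It has mean $o(1)$ and independent columns of covariance $(I+o(1))/N$, since $\sum C_iA_i^*=0$ and $\sum C_iC_i^*=I$. Principle (T) completes the proof of (i).

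We record a consequence. In any state, for any balanced irreducible $L'$ and any known $w'$,

$$\big\|L'(X)\,P_{\mathcal V}\,L'(X)^{-1}w'\big\|=O_P(\|w'\|).\tag{4.9}$$

Indeed, in the notation above this vector is $w_{\mathcal K}-\lambda z/t$. The noise can be sent to zero because the bound does not depend on it.

### 4.3 The determinant is asymptotically constant

Let $\theta$ be the sampled point. Let $\theta'=\theta_*+N^{-1/2}\vartheta'$, with $\vartheta'$ fixed and $t'>0$, and with the same $(O,X^0)$. We claim that

$$P(\theta')/P(\theta)\to1\quad\text{in probability}.\tag{4.10}$$

This implies (ii). Apply it to finitely many points $\vartheta'$ that determine polynomials of the given degree. Then $P$, divided by its value at one of them, tends to $1$ coefficientwise. So $\vartheta$ has the limit law of $q_N$, and integrating out $s$ and $\zeta$ in (4.8) gives (4.3).

Let $\mathcal V^+$ be spanned by $\mathcal V$ and the components of $\xi$. Let $\mathcal V''\supset\mathcal V^+$ be spanned by $\mathcal V'$ and the rows of $O$. Let $\Pi$ be the projection onto $\mathcal V''\ominus\mathcal V$.

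The weight in (4.4) involves $X^0$ only through $X$. Consequently $L(X^0)\xi=A_0\xi+\sigma^{1/2}g/\sqrt N$, with $g$ standard and independent of $(\mathcal F,\theta,O,X)$. Reveal $\theta$, $O$, $g$ and $X|_{\mathcal V''}$. This is a state with pencil $M\oplus L$. By (4.5), the difference $X(\theta')-X$ is known in this state. It has norm $O_P(N^{-1/2})$ and vanishes on $\ker\Pi$.

For a summand $L'$ of $M\oplus L$, put $G'=L'(X)^{-1}$ and $\Delta'=L'(X(\theta'))-L'(X)$. The ratio of its two determinants is

$$\det\big(1+\Pi G'\Delta'\big),\tag{4.11}$$

taken on the range of $\Pi$. For a gapped summand this tends to $1$, by (3.1).

Let $L'$ be balanced, and let $w'$ be a known vector of norm $O_P(1)$. Decompose
$$P_{\mathcal V''}G'w'=v_0+c\,\xi+v_2,$$
where $c$ is a matrix, $v_0$ has components in $\mathcal V$, and $v_2$ has components in $\mathcal V''\ominus\mathcal V^+$. By (4.9), the image of this vector under $L'(X)$ is $O_P(1)$.

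Project that image onto the orthogonal complement of $\mathcal V''+\sum X_i\mathcal V^+$. Only $\sum_{i\ge1}(A_i'\otimes X_i)v_2$ contributes. Apply (T) in the state with subspace $\mathcal V^+$. The squared norm of the projection is $(1+o_P(1))\sum_{i\ge1}\|A_i'v_2\|^2$, uniformly in $v_2$. Since $\sum_{i\ge1}A_i'^*A_i'>0$, we get $v_2=O_P(1)$. Hence $L'(X)(v_0+c\xi)=O_P(1)$.

Now project onto $\mathcal V'^\perp$. This removes $L'(X)v_0$. By (2.6), what remains is $P_{\mathcal V'^\perp}(c_0\xi+c_1\eta)$. By (i), $c_0$ and $c_1$ are $O_P(1)$. So $c$ is within $O_P(1)$ of a homomorphism from $L$ to $L'$.

If $L'\ne L$, this gives $\Pi G'w'=O_P(1)$. Applying it to the columns of $\sqrt N\Delta'$ in an orthonormal basis of the range of $\Pi$ shows that (4.11) tends to $1$.

If $L'=L$, it gives $\Pi G'w'=\epsilon\xi+O_P(1)$ with $\epsilon\in\mathbb D$. The bounded vector $Y(v_0+\epsilon\xi)$ equals $t\epsilon\hat w$ modulo $\mathcal K$, so $\epsilon=O_P(\sqrt N)$. Thus $\Pi G'\Delta'$ is bounded in probability, and up to $o_P(1)$ its range lies in $\mathbb D\xi$. For the vector $\xi'=\xi+o_P(1)$ belonging to $\theta'$, we have exactly
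$$(1+\Pi G'\Delta')\,\epsilon\xi'=\epsilon\,\Pi Y^{-1}(t'\hat w+z')=(t'/t)\,\epsilon\xi .$$
So (4.11) equals $(t'/t)^\delta+o_P(1)$.

The $n+1$ factors of this last kind cancel the power of $t$ in (4.6). The ratio of the factors $\det\sigma$ tends to $1$. This proves (4.10) and the proposition. ∎

## 5. A normal form for rational functions

### 5.1 Bounded functions

Let $\mathcal B$ be the set of power series $u^T(1-\Lambda)^{-1}u'$, with $1-\Lambda$ gapped and $u,u'$ constant vectors. It contains the $x_i$. It is an algebra, because sums and products are realized by block triangular pencils, and $R$ of such a pencil is the maximum over its diagonal blocks.

For $f=\sum f_Jx^J\in\mathcal B$, the sums $\sum_{|J|=n}|f_J|^2$ decay exponentially. We give $\mathcal B$ the norm $(\sum|f_J|^2)^{1/2}$. By (3.1), with probability tending to one, $f(X)$ is the sum of its series and the tail is geometric in operator norm. An identity in $\mathcal B$ holds for matrices near zero, and hence wherever both sides are defined.

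Any finite subset of $\mathcal B$ lies in a space $F$ that has as a basis the entries of one vector $(1-\Lambda)^{-1}u'$. To obtain it, take the direct sum of the realizations and restrict to the span of the vectors $B^Ju'$. Thus for $b\in\mathbb F^N$, a single gapped solve produces the whole space $F(X)b$.

### 5.2 Functions acting on a zero mode

Index the balanced representatives by Greek letters, and put $G_\alpha=L_\alpha^{-1}$. For $L=L_\gamma$ let
$$\mathcal N_\gamma=\mathbb F^{1\times m}\oplus\mathcal B^{1\times(d-1)m},$$
with the direct sum norm. The pair $(c,g)$ stands for the row $c+ge$. By (2.5), multiplication by $x_i$ agrees, modulo left multiples of $L$, with

$$x_i\cdot(c,g)=(ca_i,\;cC_i^*+x_ig).\tag{5.1}$$

For a unit $\epsilon\in\mathbb D_\gamma$, the isometry $I_d\otimes\epsilon$ preserves the kernel of $(A_1\cdots A_d)$. Hence $e\epsilon=\epsilon''e$ with $\epsilon''$ unitary. The right action $(c,g)\epsilon=(c\epsilon,g\epsilon'')$ is isometric and commutes with (5.1). We also set $\mathcal N_0=\mathcal B$, with ordinary multiplication.

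**Lemma 7.**

*(a) Every row in $\mathcal B^{1\times m}$ has the form $c+ge+hL$, with $(c,g)\in\mathcal N_\gamma$ and $h\in\mathcal B^{1\times m}$.*

*(b) The kernel of $L_\alpha$ acting on $\mathcal N_\gamma^{m_\alpha}$ is $\{(\epsilon,0):\epsilon\in\mathbb D_\alpha\}$ if $\gamma=\alpha$. It is zero otherwise, including for $\gamma=0$.*

*Proof.* (a) Let $1-\Lambda$ be gapped. The map $h\mapsto\sum B_iha_i$ on constant matrices has spectral radius less than one, by Cauchy–Schwarz and $\sum a_i^*a_i\le I$. So any constant matrix $h_0$ equals $h-\sum B_iha_i$ for some constant $h$. By (2.5),
$$(1-\Lambda)^{-1}h_0=h+(1-\Lambda)^{-1}\sum_iB_ih\,(C_i^*e+A_i^*L).$$
The rows of such matrices span $\mathcal B^{1\times m}$.

(b) Let $A_i$ now denote the coefficients of $L_\alpha$. If $(c,g)$ is in the kernel, then $L_\alpha g$ is constant. Hence $A_0g_{iJ}+A_ig_J=0$ for all $i,J$. Put $V=\Phi^*(U)=I-A_0^*A_0$. Since $A_0^*UA_0\le V$,
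$$\|V^{1/2}g_J\|^2=\sum_i\|U^{1/2}A_0g_{iJ}\|^2\le\sum_i\|V^{1/2}g_{iJ}\|^2 .$$
The sums over $|J|=n$ are therefore nondecreasing. They tend to zero, so $g=0$. Then (2.6) shows that $c$ is a homomorphism, and Schur's lemma applies. For $\gamma=0$ only the first step is needed. ∎

Given $F$ as in Section 5.1, put $F_0=F$ and $F_\gamma=\mathbb F^{1\times m}\oplus F^{1\times(d-1)m}\subset\mathcal N_\gamma$. Write $A_0$ for the constant term of $L_\alpha$. On $\mathcal N_\gamma^{m_\alpha}$ define, as in (4.1),

$$\|f\|_*^2=\|f\|^2-\|A_0^*(1-P_{F_\gamma})f\|^2,\qquad \|f\|_E=\min_{h\in F_\gamma^{m_\alpha}}\|f-L_\alpha\cdot h\|_* .\tag{5.2}$$

Let $E_{\alpha\gamma}$ be $F_\gamma^{m_\alpha}$ modulo the null space of $\|\cdot\|_E$. It is a finite-dimensional left $\mathbb D_\alpha$-Hilbert space. For $\gamma\ne0$, the units of $\mathbb D_\gamma$ act on it isometrically from the right. Choose representatives of a $\mathbb D_\alpha$-basis of each $E_{\alpha\gamma}$.

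A *chain* of length $j$ is a column

$$\omega=G_{\alpha_j}f_j\cdots G_{\alpha_2}f_2\,G_{\alpha_1}f_1,\tag{5.3}$$

where $f_i$ is one of the chosen representatives for $E_{\alpha_i\alpha_{i-1}}$, and $\alpha_0=0$.

### 5.3 The exponent

Let $\mathcal R_\ell$ consist of the finite sums of products $hG_{\alpha_j}f_j\cdots G_{\alpha_1}f_1$ with $j\le\ell$, where $h$ and the $f_i$ are arbitrary matrices over $\mathcal B$. Functions are identified when they agree almost everywhere for all large $N$.

Expanding the inverse of a block triangular pencil shows that the function $r$ of Theorem 1 lies in $\mathcal R_\ell$ with $\ell$ equal to the number of gapless blocks. **Define $\ell$ as the least integer with $r\in\mathcal R_\ell$.**

**Lemma 8.** *If $\ell\ge1$, then for a suitable $F$ the columns $r_1,\dots,r_q$ of $r$ satisfy*
$$r_\nu\equiv\sum_{\omega\text{ of length }\ell}h_{\nu\omega}\,\omega\pmod{\mathcal R_{\ell-1}}.\tag{5.4}$$
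*The rows of $h_{\nu\omega}$ lie in $F_{\alpha_\ell}$, and the $h_{\nu\omega}$ are not all zero.*

*Proof.* A factor $L_\alpha$ next to $G_\alpha$ shortens a product. By Lemma 7(a), we may therefore assume that each matrix immediately to the left of a $G_\gamma$ has its rows in $\mathcal N_\gamma$. Choose $F$ to contain all the elements of $\mathcal B$ that now occur.

Work from the right. The column $f_1$ is a $\mathbb D_{\alpha_1}$-combination of basis representatives plus a term $L_{\alpha_1}h$. The latter shortens the product. Move the scalars through $G_{\alpha_1}$ and absorb them in $f_2$, using $F_\gamma\epsilon\subset F_\gamma$. Treat $f_2$ in the same way, discarding also left multiples of $L_{\alpha_1}$, and continue. This gives (5.4). The coefficients cannot all vanish, by minimality of $\ell$. ∎

## 6. Chains of inverses

### 6.1 The limiting operator

For each $\alpha$ take an independent Bessel process $(\mu_i^\alpha)$ of index $\beta_\alpha$, and set

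$$D_\alpha=\operatorname{diag}\big(1/(\delta_\alpha\mu_i^\alpha)\big)\quad\text{on }\ell^2(\mathbb D_\alpha).\tag{6.1}$$

This operator is Hilbert–Schmidt (Appendix A).

A standard Gaussian functional on a left $\mathbb D$-Hilbert space is a $\mathbb D$-linear functional whose values on an orthonormal basis are independent standard elements of $\mathbb D$. Take such functionals $\varphi_{ij}^{\alpha\gamma}$ on $E_{\alpha\gamma}$, for $i,j\ge1$ and $\gamma\neq0$, independent of each other and of the $D$'s. Define three kinds of operator.

- For $f\in E_{\alpha\gamma}$, let $(\Gamma_fy)_i=\sum_j\varphi_{ij}^{\alpha\gamma}(fy_j)$.
- For $f\in E_{\alpha0}$, let $(K_{\nu f}g)_i=g^\alpha_{i\nu}(f)$. Here $g=(g^\alpha_{i\nu})$ is a square-summable family in the duals of the spaces $E_{\alpha0}$, with $i\ge1$ and $\nu\le q$.
- For a matrix $h$ with rows in $F_\alpha$, let $H_hy=(hy_i)_i$. For different $\alpha$ the ranges are placed in orthogonal summands.

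The limiting operator is

$$\boxed{\ \mathcal T=\sum_{\nu,\omega}H_{h_{\nu\omega}}\,D_{\alpha_\ell}\Gamma_{f_\ell}D_{\alpha_{\ell-1}}\cdots\Gamma_{f_2}D_{\alpha_1}K_{\nu f_1}\ }\tag{6.2}$$

When $\mathbb F=\mathbb C$ and the bases are orthonormal, the $\Gamma_f$ are independent infinite matrices of standard complex Gaussians.

Condition on the $D$'s and expand the mean squared Hilbert–Schmidt norm of one term by Wick's formula. In every pairing, each index of a factor $D$ coincides with the index of at least one other such factor. The sum is therefore at most $C\prod_j\|D_{\alpha_j}\|^2$. So the series in (6.2) converge in conditional $L^2$, and $\mathcal T$ is Hilbert–Schmidt.

### 6.2 A recursion for the limit

Fix $k$, and introduce *sources* $(a,\nu)$ with $a\le k$ and $\nu\le q$. A *node* is a source together with a chain of length between $1$ and $\ell$. Its *type* is the leftmost $\alpha$. Its *parent* is obtained by removing the leftmost factor $G_\alpha f$. Order the nodes so that parents come first.

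Put
$$\mathsf E_\alpha=E_{\alpha0}^{kq}\oplus\bigoplus_{\gamma\neq0}\ell^2(E_{\alpha\gamma}).$$
Suppose a sequence $y_j\in\ell^2(\mathbb D_\alpha)$ is assigned to each node $j$, where $\alpha$ is its type. The *input* $\mathsf w_j\in\mathsf E_\alpha$ of a node with leftmost factor $G_\alpha f$ is defined as follows. If the parent is a source, it is $f$ placed in the summand of that source. If the parent is a node $j'$, it is $(fy_{j'i})_i$. Inner products of inputs depend only on the $\mathbb D_\gamma$-valued Gram matrices of the parents, because the right actions are isometric.

Let $B^\alpha$ be lower triangular arrays over $\mathbb D_\alpha$ with positive diagonal. They determine sequences $y_j=y_j(B)$ recursively. Number the nodes of type $\alpha$ as $(1),(2),\dots$. Apply Gram–Schmidt to their inputs, giving orthonormal vectors $\hat{\mathsf w}_l=\sum_{i\le l}c_{li}\mathsf w_{(i)}$. Then define $y_{(l)}$ by

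$$\hat y_l=\sum_{i\le l}c_{li}\,y_{(i)},\qquad \sum_{i\le l}B^\alpha_{li}\,\hat y_i=\mathbf e_l ,\tag{6.3}$$

where $\mathbf e_l$ is the $l$-th coordinate vector.

For each type, the matrix $(y_{(l)i})$ is triangular with positive diagonal. Children of one parent that have the same type carry linearly independent $f$'s. These two facts show inductively that the inputs are linearly independent. So the recursion is well defined, and $y$ and $c$ are continuous functions of $B$.

Call $B^\alpha$ a *Bartlett array* if its entries are independent, those below the diagonal are standard, and $B_{ll}^\alpha$ has density proportional to $\chi^{\beta_\alpha l-1}e^{-\kappa\chi^2/2}$.

Now take independent standard Gaussian families $g_1,\dots,g_k$, indexed like the domain of $\mathcal T$. Assign to each node the sequence
$$\mathsf y_j=D\,\Gamma_f\cdots D\,K_{\nu f_1}g_a$$
prescribed by its chain and source. The functionals $\varphi$ and $g_a$ combine into independent standard functionals on $\mathsf E_\alpha$, one for each row $i$. Denote their sequence of values by $\Gamma_\alpha$. Then $\mathsf y_j=D_\alpha\Gamma_\alpha\mathsf w_j$, with inputs now formed from the $\mathsf y$'s.

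Each new orthonormalized input is determined by the $D$'s and by the values of the $\Gamma$'s on earlier inputs. By Gaussian conditioning, the sequences $\Gamma_\alpha\hat{\mathsf w}_l$ are independent and standard, and independent of the $D$'s. By Lemma A.1, Gram–Schmidt applied to the vectors $D_\alpha\Gamma_\alpha\hat{\mathsf w}_l$ produces independent Bartlett arrays. This is (6.3) in another orthonormal basis. We have shown:

> **(G)** The Gram matrices of the $\mathsf y_j$ have the same joint law as those of the $y_j(B)$, for independent Bartlett arrays $B^\alpha$.

### 6.3 The same recursion for finite $N$

Attach to each source an independent Gaussian vector $b_{a\nu}\in\mathbb F^N$, with entries of variance $1/N$. For a node $j$ whose chain $\omega$ has length $|\omega|$, put
$$u_j=N^{-|\omega|/2}\,\omega(X)\,b_{a\nu}.$$

We compute these vectors by the solves of Section 3, whose noise is negligible. First make one gapped solve for each source, producing $F(X)b_{a\nu}$. At node $j$, solve
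$$L_\alpha(X)\sqrt Nu_j=w_j,$$
where $w_j$ is $f(X)$ applied to the parent vector. Then make one gapped solve for each component of $e(X)u_j$. After this, $\mathcal V$ contains $F_\alpha(X)u_j$, so the right-hand sides for the children of $j$ are known. At the $l$-th node of type $\alpha$, let $\xi^\alpha_l$ be the vector $\xi$ of Proposition 6.

**Proposition 9.**

*(a) The vectors $X^Jb_{a\nu}$, the components of all $\xi_l^\alpha$, and the images under all $X^J$ of the components of $e(X)\xi_l^\alpha$ are together asymptotically orthonormal.*

*(b) There are random finite arrays $B^\alpha$, converging jointly in law to corners of independent Bartlett arrays, such that each node $j$ of type $\alpha$ satisfies*
$$u_j=\sum_iy_{ji}(B)\,\xi_i^\alpha+o_P(1).\tag{6.4}$$

*Proof.* We use induction along the nodes. Before the first node, (a) is Lemma 5 with $\mathcal V=0$.

Consider a new node. Choose $\mathcal V'$ in Section 4 to contain the sources, and let $(n_a)$ be an orthonormal basis of $\mathcal V'\ominus\mathcal V$. Every earlier vector listed in (a) is a combination, with $O_P(1)$ coefficients, of unit vectors in $\mathcal V$ and vectors $X^Jn_a$.

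After the solve, the revealed space is $\mathcal V^+$. By (2.5), the span of $\mathcal V'$ and the components of $\xi$ and $\eta$ contains every $X_i\mathcal V^+$. By Proposition 6(i), the complement of $\mathcal V^+$ in this span has an orthonormal basis within $o_P(1)$ of the $n_a$ and the components of $\eta$. Lemma 5 now extends (a) to the new node.

For (b), let the new node be the $l$-th of type $\alpha$, and write $Y=L_\alpha(X)$ and $m=m_\alpha$. Form the orthogonal sum $\mathsf N$ of one copy of $\mathcal N_0$ for each source and one copy of $\mathcal N_\gamma$ for each earlier $\xi_i^\gamma$. Let $\mathsf V\subset\mathsf N$ be the corresponding sum of the spaces $F_0$ and $F_\gamma$. Evaluation at $X$ on the sources and the $\xi_i^\gamma$ defines a map $\iota:\mathsf N\to\mathbb F^N$.

By (a) and (3.1), $\iota$ is asymptotically isometric on every fixed finite-dimensional subspace. Since $L_\gamma(X)\xi_i^\gamma=o_P(1)$, it asymptotically intertwines (5.1) with multiplication by $X_i$.

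The space $\mathcal V$ is spanned by exactly $\dim\mathsf V$ vectors. By (6.4) for the earlier nodes, they lie within $o_P(1)$ of the images of a basis of $\mathsf V$. The matrix of this basis and its inverse are $O_P(1)$, because $y(B)$ is continuous and triangular with positive diagonal. Hence
$$P_{\mathcal V}-P_{\iota\mathsf V}=o_P(1).$$
In particular, the norm (4.1) agrees asymptotically with the direct sum of the $*$-norms (5.2).

Let $\mathcal S$ be the orthogonal complement of $\bigoplus_{i<l}\mathbb D_\alpha u_{(i)}$ in $\mathcal V^m$. By Lemma 7(b), $Y$ is bounded below on $\mathcal S$ with probability tending to one, and $Y\mathcal S$ is asymptotic to $\iota(L_\alpha\cdot\mathsf V^m)$. Moreover,
$$\mathcal K=Y\mathcal S\oplus\bigoplus_{i<l}\mathbb D_\alpha w_{(i)} .$$
It follows that the $*$-Gram matrix of $w_{(1)},\dots,w_{(l)}$ modulo $Y\mathcal S$ differs by $o_P(1)$ from the Gram matrix of the inputs in $\mathsf E_\alpha$.

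Apply Gram–Schmidt in the $*$-norm, orthogonally to $Y\mathcal S$. We get known orthonormal vectors
$$\hat w_i=\sum_{i'\le i}\big(c_{ii'}+o_P(1)\big)w_{(i')}+Ys_i,\qquad s_i\in\mathcal S,\quad s_i=O_P(1).$$
The last of these is the vector $\hat w$ of (4.2). Define the new row of $B^\alpha$ by

$$\sqrt N\,Y\xi_l^\alpha=\sum_{i\le l}B_{li}^\alpha\hat w_i+Ys,\qquad s\in\mathcal S.\tag{6.5}$$

Proposition 6 applies with $n=l-1$. It gives $s=O_P(1)$. It also shows that the conditional law of the new row, given the past, converges to the $l$-th row of a Bartlett array.

Finally apply $N^{-1/2}Y^{-1}$ to (6.5):
$$\xi_l^\alpha=\sum_{i\le l}B_{li}^\alpha\sum_{i'\le i}\big(c_{ii'}+o_P(1)\big)u_{(i')}+O_P(N^{-1/2}).$$
The coefficient of $u_{(l)}$ is bounded away from zero in probability. Solving for $u_{(l)}$ and comparing with (6.3) gives (6.4). ∎

### 6.4 Proofs of the main results

*Proof of Theorem 1.* If $\ell=0$, the entries of $r$ lie in $\mathcal B$. The norm converges by (3.1) and the convergence of norms of polynomials.

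Let $\ell\ge1$ and argue by induction, for all elements of $\mathcal R_\ell$. An element of $\mathcal R_{\ell-1}$ has operator norm $O_P(N^{\ell/2})$. We may therefore discard the remainder in (5.4).

Put $T_N=N^{-(\ell+1)/2}r(X)$ and $g_a^N=\sqrt N(b_{a\nu})_{\nu\le q}$. The $g_a^N$ are independent standard vectors, and
$$T_Ng_a^N=\sum_{\nu,\omega}h_{\nu\omega}(X)\,u_{(a,\nu,\omega)} .$$
By Proposition 9 and (G), the Gram matrix of $T_Ng_1^N,\dots,T_Ng_k^N$ converges in law to that of $\mathcal Tg_1,\dots,\mathcal Tg_k$. This holds for every $k$. Lemma A.2 gives the convergence of the singular values.

For each type the sequences $\mathsf y_j$ are linearly independent over $\mathbb D_\alpha$, and some $h_{\nu\omega}$ is nonzero. Hence $\mathcal Tg_1,\dots,\mathcal Tg_k$ are almost surely linearly independent. As $k$ is arbitrary, $\mathcal T$ has infinite rank. ∎

*Proof of Corollary 2.* Apply Theorem 1 to $r=p^{-1}$. If all blocks are gapped, then $\ell=0$. The limiting norm is positive because $\|p(X)\|_{\rm op}=O_P(1)$.

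If a block $L_\alpha$ is gapless, then $\|G_\alpha(X)\|_{\rm op}\to\infty$ in probability, by Proposition 6(i) with $\mathcal V=0$. Up to constant factors, $G_\alpha$ is a diagonal block of $\mathbf L^{-1}=E'^{-1}(p^{-1}\oplus I)E^{-1}$. So $\|p(X)^{-1}\|_{\rm op}\to\infty$, and $\ell\ge1$. This proves (a).

With exactly one gapless block, $p^{-1}\equiv hG_\alpha f$ modulo $\mathcal R_0$. We may take the rows of $h$ in $F_\alpha$ and the entries of $f$ in $F$. Then $\mathcal T=H_hD_\alpha K$, where $K=\sum_\nu K_{\nu f_\nu}$ and the $f_\nu$ are the columns of $f$. Both $H_h^*H_h$ and $KK^*$ are scalar. The singular values of $\mathcal T$ are therefore $c/\mu_i^\alpha$, each repeated $\delta_\alpha$ times, with

$$c=\delta_\alpha^{-1}\,\|h\|\Big(\sum_\nu\|f_\nu\|_E^2\Big)^{1/2}>0.\tag{6.6}$$

It remains to consider an irreducible polynomial. A nonconstant irreducible pencil has no polynomial inverse, since its $B_i$ would then be jointly nilpotent and have a common null vector. The triangular form thus factors $\mathbf L$ into as many nonunits as there are nonconstant blocks. Cohn's unique factorization theorem says that the number of irreducible factors of a full matrix over the free algebra is well defined, and is unchanged on passing from $p$ to $E(p\oplus I)E'$ [16, Chapter 3]. So an irreducible $p$ has at most one nonconstant block. ∎

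## 7. Examples

**Rings and lattices.** Let $C=P^{-1}LQ^{-1}$, with $L$ balanced and irreducible. Take $F$ to be the constants. For a constant column $f$, equations (2.1) and (5.2) give $\|f\|_E^2=f^*Uf$. The levels of $C(X)$ near zero are then asymptotically $\mu_i/(cN)$, with

$$c=\delta^{-1}\big(\operatorname{Tr}Q^*Q\;\operatorname{Tr}P^*UP\big)^{1/2}.\tag{7.1}$$

Consider a connected regular bipartite lattice of coordination $z$, with $m$ sites on each sublattice and an independent complex matrix on each link. Its pencil is irreducible, and is balanced after division by $\sqrt z$. Thus $c=m/\sqrt z$. For $z=2$ and $z=4$ this gives the arguments of the Bessel functions in Sections 5 and 6 of [1]. Formula (7.1) also allows deterministic hopping terms and correlated links, as long as the pencil is irreducible and gapless.

**The commutator.** The polynomial $x_1x_2-x_2x_1$ is the Schur complement of the lower $2\times2$ corner of
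$$\begin{pmatrix}0&x_1/\sqrt2&x_2/\sqrt2\\-x_2&1/\sqrt2&0\\x_1&0&1/\sqrt2\end{pmatrix}.$$
This pencil is balanced, with $U=\operatorname{diag}(1,\frac12,\frac12)$. It is irreducible, because its coefficients, and also their transposes, send every nonzero vector to a family of rank at least two. Formula (6.6) gives $c=1$. For complex matrices,
$$\mathbb P\big(Ns_1(X_1X_2-X_2X_1)>t\big)\longrightarrow e^{-t^2}.$$

**Reducible polynomials.** Let $\mathbb F=\mathbb C$ and let $z\ne z'$ lie in the open unit disc. In the table, different subscripts denote independent copies.

| $p$ | lowest levels | $\mathcal T$ |
|---|---|---|
| $x_1x_2\cdots x_n$ | $N^{-(n+1)/2}$ | $D_n\Gamma_{n-1}D_{n-1}\cdots\Gamma_1D_1$ |
| $(x-z)^n$ | $N^{-(n+1)/2}$ | $\sqrt{1-\lvert z\rvert^2}\;D(\Gamma D)^{n-1}$ |
| $(x-z)(x-z')$ | $N^{-1}$ | $\lvert z-z'\rvert^{-1}\big(\sqrt{1-\lvert z\rvert^2}\,D_1\oplus\sqrt{1-\lvert z'\rvert^2}\,D_2\big)$ |

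The first line represents the process found in [7]. In the last line partial fractions reduce $\ell$ to one, so the exponent is not simply a count of factors.

The polynomials $x^2$ and $x_1x_2$ have the same exponent but different limit laws. Indeed, $\|D\Gamma D\|_{\rm op}\ge|\Gamma_{11}|/\mu_1^2$ has infinite mean. On the other hand, $\mathbb E\|D_2\Gamma_1D_1\|\le(\mathbb E\|D\|)^2$. This is finite, because $\|Dg\|$ has the law of $1/B_{11}$ for a standard sequence $g$, by Lemma A.1.

**Real matrices.** All three Dyson indices occur for $\mathbb F=\mathbb R$. The polynomial $x-\frac12$ has $\beta=1$. The polynomial $x^2+\frac14$ has the block $\begin{pmatrix}x&1/2\\-1/2&x\end{pmatrix}$, for which $\mathbb D=\mathbb C$ and $\beta=2$. The real $4\times4$ pencil of left multiplication by the quaternion $x_1+\mathbf ix_2+\mathbf jx_3$ has $\mathbb D\cong\mathbb H$ and $\beta=4$.

## 8. Discussion

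Away from critical variances, the oscillation (1.1) belongs to every gapless irreducible block over $\mathbb C$. Inequivalent blocks give independent Bessel processes even when they are built from the same matrices. All remaining dependence on the model is carried by the finitely many coefficients and covariances in (6.2).

Several cases are not covered.

- At a critical variance the quadratic form (4.8) degenerates. Already for $x-1$ the scale becomes $N^{-3/4}$ [6].
- We do not allow adjoints of the $X_i$.
- The conditioning uses Gaussian entries, so the conjecture of [1] on non-Gaussian weights is not addressed.
- The number of blocks is fixed, so nothing is claimed about the random flux problem on a growing lattice.

Our convergence is convergence in law of the rescaled levels. We have not proved pointwise convergence of their averaged density.

## Appendix A: Gram matrices and singular values

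**Lemma A.1.** *Let $D$ be as in (6.1). Then $\|D\|<\infty$ almost surely. Let $g_1,g_2,\dots$ be independent standard sequences over $\mathbb D$, independent of $D$. The lower triangular array with positive diagonal that orthonormalizes $Dg_1,Dg_2,\dots$ is a Bartlett array.*

*Proof.* Let $Z$ be an $n\times n$ matrix of standard elements of $\mathbb D$. Gram–Schmidt from the last column gives $Z=OB$, with $O$ unitary and $B$ a Bartlett array of size $n$. The first $k$ rows of $Z^{-1}$ therefore have Gram matrix $B_k^{-1}B_k^{-*}$, where $B_k$ is the upper left corner of $B$. Its law does not depend on $n$.

By unitary invariance this Gram matrix is also $\sum_js_j^{-2}o_jo_j^*$. Here the $s_j$ are the increasing singular values of $Z$, and $o_j$ consists of the first $k$ entries of column $j$ of an independent Haar matrix. For finitely many $j$ jointly, $\sqrt{n/\delta}\,s_j\to\mu_j$, and the $\sqrt{\delta n}\,o_j$ tend to independent standard vectors.

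Let $Z'$ be $Z$ with $K\ge3$ rows removed. Interlacing and the mean of the inverse Wishart matrix give
$$\mathbb E\,\frac1n\sum_{j>K}s_j^{-2}\le\frac1n\,\mathbb E\operatorname{Tr}(Z'Z'^*)^{-1}\le\frac CK .$$
So $\sum\mu_j^{-2}<\infty$, and we may pass to the limit in the full sum. The Gram matrix of $Dg_1,\dots,Dg_k$ thus has the law of $B_k^{-1}B_k^{-*}$. This matrix determines $B_k$. ∎

The next lemma is a Gaussian version of the sampling argument of Tao and Vu [4].

**Lemma A.2.** *Let $T_N$ and $\mathcal T$ be random Hilbert–Schmidt operators. Suppose that for each $k$, the Gram matrix of the images of $k$ independent standard Gaussian vectors under $T_N$ converges in law to the corresponding matrix for $\mathcal T$. The vectors are taken independent of the operators. Then any finite number of the largest singular values converge jointly in law.*

*Proof.* For a fixed operator $T$, the Paley–Zygmund inequality gives $\mathbb P(\|Tg\|^2\ge\|T\|^2/2)\ge1/12$. The case $k=1$ therefore shows that $\|T_N\|$ is tight. Also
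$$\mathbb E\Big\|\frac1k\sum_{a\le k}(Tg_a)(Tg_a)^*-TT^*\Big\|^2\le\frac{2\|T\|^4}k .$$
The average on the left has the same nonzero eigenvalues as $1/k$ times the Gram matrix. By Weyl's inequality, these approximate the squared singular values in probability as $k\to\infty$, uniformly in $N$. Let $N\to\infty$ and then $k\to\infty$. ∎

## References

[1] E. Brézin, S. Hikami and A. Zee, Nucl. Phys. B 464 (1996) 411.

[2] A. Edelman, SIAM J. Matrix Anal. Appl. 9 (1988) 543; P. J. Forrester, Nucl. Phys. B 402 (1993) 709; J. Ramírez and B. Rider, Commun. Math. Phys. 288 (2009) 887.

[3] G. Akemann, P. H. Damgaard, U. Magnea and S. Nishigaki, Nucl. Phys. B 487 (1997) 721.

[4] T. Tao and V. Vu, Geom. Funct. Anal. 20 (2010) 260.

[5] Z. Che and P. Lopatto, arXiv:1908.04060.

[6] P. J. Forrester and D.-Z. Liu, Commun. Math. Phys. 344 (2016) 333; G. Cipolloni, L. Erdős and D. Schröder, Probab. Math. Phys. 1 (2020) 101.

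[7] A. B. J. Kuijlaars and L. Zhang, Commun. Math. Phys. 332 (2014) 759.

[8] N. Cook, A. Guionnet and J. Husson, Ann. Inst. H. Poincaré Probab. Statist. 58 (2022) 2284.

[9] Y. Han, arXiv:2606.01664 and arXiv:2611.20657.

[10] B. Collins, Y. Kitagawa, A. Miyagawa, W. Yuan and P. Zhong, arXiv:2611.12785.

[11] T. Krüger and D. Renfrew, arXiv:2108.08811.

[12] M. Ebke and T. Krüger, arXiv:2511.19308.

[13] V. Kargin, arXiv:2607.26222.

[14] E. Bolthausen, Commun. Math. Phys. 325 (2014) 333; M. Bayati and A. Montanari, IEEE Trans. Inform. Theory 57 (2011) 764.

[15] A. D. King, Quart. J. Math. 45 (1994) 515; L. Gurvits, J. Comput. System Sci. 69 (2004) 448.

[16] P. M. Cohn, *Free Ideal Rings and Localization in General Rings*, Cambridge University Press, 2006.

[17] U. Haagerup and S. Thorbjørnsen, Ann. of Math. 162 (2005) 711; H. Schultz, Probab. Theory Related Fields 131 (2005) 261.

[18] M. Bożejko, Infin. Dimens. Anal. Quantum Probab. Relat. Top. 2 (1999) 203.

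[19] S. Janson, *Gaussian Hilbert Spaces*, Cambridge University Press, 1997, Chapter 5.
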